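\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\asum}{\mathop{\overline{\sum}}}

\begin{document}

\title{Random NAE-$k$-SAT and $k$-SAT at large $k$:\\ linear time past the reduced density $\ln k+\ln\ln k+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random $k$-SAT and random NAE-$k$-SAT, the signed version of hypergraph bicoloring. For every sufficiently large fixed $k$ we prove that a randomized linear-time algorithm finds a solution, with high probability, up to a reduced clause density strictly larger than $\ln k+\ln\ln k+1$. For NAE-$k$-SAT this is beyond the rigorously known freezing threshold, and for $k$-SAT it is beyond the predicted one. The algorithm samples a measure on time-dependent assignments, in which each flip repairs a short-lived violation. Invariance under time translation shows that this measure is not clustered.
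\end{abstract}

\maketitle

\section{Introduction}

A bicoloring of a $k$-uniform hypergraph gives each vertex a spin $\sigma_v=\pm1$ so that no hyperedge is monochromatic. If each occurrence of a vertex also carries a sign, one obtains NAE-$k$-SAT. If only one of the two constant patterns is then forbidden, one obtains $k$-SAT. In all three cases the solutions are the zero-energy configurations of
\begin{equation}
\mathcal H=\sum_{e}\sum_{c\in\CC}\prod_{v\in e}\frac{1+cJ_{ev}\sigma_v}{2},
\end{equation}
with $\CC=\{-1\}$ for $k$-SAT and $\CC=\{-1,1\}$ otherwise. We call $e$ a clause and $J_{ev}\sigma_v$ a literal. A random instance has $N$ variables and $\lfloor\alpha N\rfloor$ independent clauses, each on $k$ distinct uniform variables. The signs $J_{ev}$ are independent and uniform, except for bicoloring, where they equal 1. We put $\kappa=|\CC|$ and use the \emph{reduced density}
\[
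\hat\alpha=\kappa k2^{-k}\alpha .
\]

Castellani, Napolano, Ricci-Tersenghi and Zecchina \cite{CNRZ} studied bicoloring at $k=3$. They located the density $\alpha_d$ where the survey propagation equations acquire a nontrivial solution, conjectured that linear-time algorithms exist below it, and called the region above it HARD-SAT. The underlying question is which transition of the solution space, if any, stops fast algorithms. For large $k$ there are three candidates, all on the scale $\hat\alpha=\ln k+\ln\ln k+\gamma+o(1)$.
\begin{itemize}
\item The survey propagation density $\alpha_d$ is predicted to have $\gamma=1-\ln2$ \cite{MMZ}.
\item The clustering, or reconstruction, threshold has $\gamma\simeq0.871$ according to the cavity computation of \cite{BS1}. For $k$-SAT it was located rigorously in \cite{WYYZ}.
\item The freezing threshold $\alpha_f$ has $\gamma=1$. Above it, a typical solution has a positive fraction of variables that cannot be changed by any sequence of moves of size $o(N)$ between solutions. This is a theorem of Molloy and Restrepo for NAE-$k$-SAT and bicoloring \cite{MR}, and a prediction for $k$-SAT \cite{Sem}.
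\end{itemize}
Whether freezing is an algorithmic barrier is posed as a challenge in \cite{MR}. Experiments at small $k$ suggest that it can be crossed \cite{DRZ}.

For large $k$, the bicoloring algorithm of \cite{AKKT} works for $\hat\alpha=O(1)$, and Coja-Oghlan's $k$-SAT algorithm reaches $(1-o(1))\ln k$ \cite{Fix}. Recent sampling algorithms for $k$-SAT reach the reconstruction threshold \cite{samp1,samp2}. Low-degree algorithms fail above about $4.911\ln k$ \cite{BH}. Budzynski and Semerjian tried to delay clustering by biasing the measure on solutions, and obtained numerically $\gamma\simeq0.977$ \cite{BS2}. We prove that all three densities can be passed.

\begin{theorem}\label{main}
There are absolute constants $C,k_0$ with the following property. Fix $k\ge k_0$ and $\alpha$ with
\[
\hat\alpha\le\ln k+\ln\ln k+1+(\ln\ln k)^{-C}.
\]
For each of random $k$-SAT, random NAE-$k$-SAT and random hypergraph bicoloring, there is a randomized algorithm that finds a solution in time $O_k(N)$ with probability tending to one as $N\to\infty$.
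\end{theorem}

The last term is small, but it dominates the finite-$k$ corrections to the freezing threshold. For NAE-$k$-SAT and bicoloring with $k\ge30$, Ref.~\cite{MR} gives
\[
\hat\alpha_f=(1-2^{1-k})\inf_{x>0}\frac{x}{(1-e^{-x})^{k-1}}
\le\ln k+\ln\ln k+1+O\Big(\frac{\ln\ln k}{\ln k}\Big),
\]
as one sees by taking $x=\ln k+\ln\ln k$. It also shows that typical solutions remain frozen up to a density larger by a factor $\Theta(k/\ln k)$. Theorem~\ref{main} therefore covers an interval inside the frozen phase.

In Sec.~\ref{model} we replace each spin by a path in an auxiliary time. In Sec.~\ref{cavity}, the central step, we prove that the resulting measure has no reconstruction. The argument follows a front that moves in the time direction. It adapts the shift argument for threshold saturation in spatially coupled codes \cite{KRU,KYMP}. Spatial coupling normally changes the instance \cite{HMU}; here the instance is unchanged, and the algorithm supplies the extra dimension. Coupled copies of one instance have been used heuristically to favor accessible solutions \cite{Bal}. In Sec.~\ref{local} we sample the measure by a local rule, and in Sec.~\ref{algo} we turn its time-zero slice into an exact solution.

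\section{A measure on paths}\label{model}

Let $c_0$ be a large absolute constant, fixed in Sec.~\ref{algo}, and let $k$ be large in terms of $c_0$. Put $w=(\ln\ln k)^{-c_0}$ and $b=k^6$. Choose an integer $D$ such that
\begin{equation}\label{lambda}
d=\kappa bD,\qquad \lambda=2^{1-k}d=\ln k+\ln\ln k+1+w/2+O(2^{-k/2}),
\end{equation}
and set
\[
p=\frac{\lambda^2}{kD},\qquad L=\Big\lceil\frac{w}{\lambda kp}\Big\rceil,\qquad m=\Big\lceil\frac1{k^2p}\Big\rceil .
\]
We write $\Lambda$ for a factor $\exp(O(\ln^2k))$ and $\eps$ for a quantity $\Lambda2^{-k}$. Both may change from line to line. Note that $2^{-k}\le p\le\eps$. Constants in $O(\cdot)$ are absolute, except in Sec.~\ref{local}.

\subsection{Variables}

A variable carries a stationary path $\sigma(t)\in\{\pm1\}$, $t\in\mathbb Z$, with uniform marginals. It \emph{flips at} $t$, meaning $\sigma(t)\ne\sigma(t-1)$, independently with probability $p$.

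Each of the two literals $\pm\sigma$ has $b$ \emph{ports} at every \emph{position} $s\in\mathbb Z$, to which clauses will be attached. Such a port has the \emph{window} $[s,s+D]$, which contains the flips at times $s+1,\dots,s+D$. A port is eligible for a flip if its window contains the flip and its literal has a value in $\CC$ just before the flip. Every flip has exactly $d$ eligible ports.

Independently, each flip is \emph{claimed} with probability $1-1/k$, by a uniform eligible port. Suppose that the flip is the only one in that port's window and occurs after time $s+L+m$. Then the claim becomes a \emph{mark} with probability $1-1/k$. There are no other marks.

The \emph{symbol} $a$ of a port is the path of its literal on the window, together with the indicator that the port is marked. After translation, all symbols have the same law $P$, which we regard as a law on its finite support. Let $f$ be the probability that a flip produces a mark, and let $\theta=P(\text{marked})$. Then
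\begin{equation}\label{f}
f=1-O(\lambda^{-3}),\qquad 2b\theta=fp,\qquad\theta\le pD/d .
\end{equation}

\subsection{Clauses}

A clause joins $k$ ports with the same position. A \emph{run} is a maximal interval of the window on which all $k$ literals keep one common value in $\CC$. It is \emph{long} if it contains at least $L$ times. A literal \emph{supports} a clause at a given time if changing that literal alone would violate the clause.

Define a measure $Q_1$ on $k$-tuples of symbols, of total mass $k\theta$, as follows.
\begin{itemize}
\item Sum over the choice of one coordinate, the \emph{child}. Its symbol is distributed as $P$ restricted to marked symbols. Say that it flips at $t$, leaving the value $c\in\CC$.
\item Choose uniformly another coordinate, the \emph{parent}, and a time $t'$ with $L<t-t'\le L+m$. The parent is unmarked and flips only once, at $t'$, to the value $c$.
\item The other coordinates, the \emph{bystanders}, are independent. Their law is $P$ conditioned on being unmarked and equal to $c$ on $[t'-1,t]$.
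\end{itemize}
Such a clause is called marked. Its only run is $[t',t-1]$, because parent and child disagree at all other times. For the same reason a bystander never supports it.

Let $A$ be the event that, for some $c=\pm1$, each of the literals $2,\dots,k$ either starts the window with value $c$ or flips in it. A tuple with a run belongs to $A$, and
\[
P^{\otimes(k-1)}(A)\le2(1/2+pD)^{k-1}\le\eps .
\]

\begin{lemma}\label{Q}
There is a permutation-invariant law $Q=\psi P^{\otimes k}$, with all marginals equal to $P$, such that:

(a) On tuples without marks, $\psi=0$ if there is a long run, and $\psi=1+O(\eps)$ otherwise.

(b) On the other tuples, $Q=Q_1$ and $\psi\le\psi_*=2^{k-1}(1+O(1/\lambda))/(kmp)\le k2^k$.

(c) Given that its symbol is a specified unmarked one, a literal is a parent with probability at most $4/d$. It is a bystander of a run starting at a specified time with probability at most $3kp/d$.

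(d) $(2b/k)\,\KL(Q\|P^{\otimes k})\le p\,[\lambda-w+f\ln\psi_*+O(1/\lambda)]$.
\end{lemma}

\begin{proof}
A parent's symbol has $P$-probability $(p/2)(1-O(pD))$. The conditioning event of a bystander has probability at least $(1-p)^{L+m+1}/2-\theta$. The tuple determines the parent, so these estimates give the bound in (b) for the density of $Q_1$. A port is marked by a flip at a specified time with probability at most $p/d$, which gives (c).

Consequently a marginal of $Q_1$ equals $P$ on marked symbols and is at most $\eps P$ on unmarked ones. Subtract it from $P$ and normalize. This gives a law $P'=(1+O(\eps))P$ on unmarked symbols. Let $V$ be the event that there is a long run. On laws $\rho\le(1+1/k)P$ carried by unmarked symbols, consider the map sending $\rho$ to the normalization of
\[
a\longmapsto\frac{P'(a)}{1-\rho^{\otimes(k-1)}(V\mid a_1=a)}.
\]
Since $V\subset A$, the image is $(1+O(\eps))P$. Brouwer's theorem gives a fixed point $\rho$, and $\rho^{\otimes k}(\cdot\,|V^c)$ then has marginals $P'$. Take $Q=Q_1+(1-k\theta)\rho^{\otimes k}(\cdot\,|V^c)$. This proves (a)--(c).

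A long run starts either at the beginning of the window or at a flip. Hence
\[
P^{\otimes k}(V)\le\kappa2^{-k}\big[1+\lambda^2(1-p)^{k(L-1)}\big].
\]
Integrating $\psi\ln\psi-\psi+1$ gives $\KL\le P^{\otimes k}(V)+\eps^2+k\theta\ln\psi_*$. Now use (\ref{f}) and $\lambda e^{-w/\lambda}=\lambda-w+O(1/\lambda)$.
\end{proof}

The large values of $\psi$ disappear when the marks are averaged out. The \emph{reduced symbol} $z$ of a port consists of its literal's path on the window and the set of flips in the window that are claimed by other ports. Condition on the whole path and on the claims and marks of all other ports. The port is then marked with a probability that depends only on $z$ and is at most $k/d$.

Average $\psi$ over the marks of coordinates $2,\dots,k$ given $z_2,\dots,z_k$. Average it also over any law of the first symbol that gives marks probability at most $2k/d$. By Lemma~\ref{Q}(a,b), the result $\bar\psi$ satisfies
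\begin{equation}\label{g}
|\bar\psi-1|\le g(z_2,\dots,z_k):=\Lambda\mathbf 1_A+\eps,\qquad \E g\le\eps,
\end{equation}
where the expectation is under the product law.

\subsection{The measure on the tree}

Let $\TT$ be the infinite tree of variables and clauses in which every port with position $-D<s\le0$ carries a clause. All these windows contain time zero. We call variables and clauses \emph{nodes}, and their incidences \emph{links}. Each node has a joint law for the symbols on its links, with marginals $P$. Let $\mu$ be the Markov field on $\TT$ with these node laws.

For links $l,l'$ put $\varrho(l,l')=\max|\mu(a_{l'}|a_l)/P(a_{l'})-1|$.

\begin{lemma}\label{KS}
$\displaystyle\sum_{r\ge0}\max_l\Big(\sum_{l':\,\mathrm{dist}(l,l')=r}\varrho(l,l')^2\Big)^{1/2}<\infty$.
\end{lemma}

\begin{proof}
Put $\zeta(a)=1+2^k\mathbf 1\{a\text{ marked}\}$. By Lemma~\ref{Q} and the bound on $A$ for $k-2$ literals, the two-coordinate density of $Q$ differs from 1 by at most $\eps\zeta(a)\zeta(a')$. Two distinct ports of a variable are both marked with probability at most $(pD/d)^2$, so their symbols satisfy $\E\zeta(a)\zeta(a')\le\Lambda$. Composing the centered kernels along a path through $j$ clauses gives $\varrho\le C_k\eps^j$. There are at most $C_k(2dk)^j$ such paths from $l$, and $2dk\eps^2<1$.
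\end{proof}

\section{The cavity solution}\label{cavity}

\begin{proposition}\label{nonrec}
The field $\mu$ has no reconstruction: the mutual information between a symbol and all symbols at distance $r$ from it tends to zero as $r\to\infty$.
\end{proposition}

\subsection{Self-consistency equations}

We treat cavity messages as channels, ordered by degradation. Channels on a finite alphabet are identified with laws of posterior vectors. They form a compact set, on which the operations below are continuous and monotone. A degraded channel can be realized as a function of the more informative one, by including auxiliary randomness in the latter. See \cite{RU} for these standard facts.

For a port $e$ of a variable, the outgoing message $x_e$ and the incoming message $y_e$ obey
\begin{equation}\label{BP}
x_e=(y_{e'})_{e'\ne e},\qquad y_e=(x^{2},\dots,x^{k}).
\end{equation}
Here $x^2,\dots,x^k$ are the messages of the other ports in the clause. In each equation the components are independent given the symbols. An absent clause sends a trivial message. Let $Z=(x_e,y_e)$ be the total observation at the variable.

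Iterating (\ref{BP}) from perfect channels gives a decreasing sequence, whose limit is the maximal fixed point. On $\TT$ the iterates describe the observation of distant symbols. We must therefore show that the maximal fixed point on $\TT$ is trivial.

\subsection{Stability of the paramagnetic solution}

\begin{lemma}\label{dich}
If the maximal fixed point on $\TT$ is nontrivial, then for some time $t$ the value $\sigma(t)$ can be estimated from $Z$ with error probability at most $k^{-1/2}$.
\end{lemma}

\begin{proof}
Suppose that no such time exists. Then every port, with position $s$, has $q:=\E(\E[\sigma(s)|x_e])^2\le1-k^{-1/2}$. Let $I_*=\max_eI(z_e;x_e)$. The chain rule gives
\[
I(z_e;x_e)\le\sum_{e'\ne e}I(U_{e'};y_{e'}),
\]
where $U_{e'}$ consists of $z_e$, the path, and the marks of the ports other than $e,e'$. Given $U_{e'}$, the port $e'$ is marked with probability at most $2k/d$. This holds even if $z_e$ reports a claim, since a claim fails to become a mark with probability at least $1/k$.

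Bounding relative entropy by $\chi^2$, we see that $I(U_{e'};y_{e'})$ is at most the largest variance of $\E[\bar\psi\,|x^2,\dots,x^k]$ under the product law, with $\bar\psi$ as in (\ref{g}). Let $A_i$ be the event $A$ with coordinate $i$ omitted. The Efron--Stein and Pinsker inequalities bound this variance by
\[
\Lambda I_*\sum_{i=2}^k\E\big[\big(\Pr(A_i\,|\,x^j,\ j\ne1,i)+\eps\big)^2\big].
\]
For each $c$, the event in the definition of $A_i$ is a product event. Thus
\[
\E\Pr(A_i\,|\,x^j,\ j\ne1,i)^2\le4\Big(\frac{1+q}4+3pD\Big)^{k-2}\le\eps e^{-\sqrt k/3}.
\]
Summing over at most $2d$ ports gives $I_*\le\Lambda e^{-\sqrt k/3}I_*$. Hence $I_*=0$, and all messages are trivial.
\end{proof}

\subsection{Complexity of a moving front}

We now introduce a comparison system $S(t,u)$. It has clauses at all positions $s<u$, and every variable reveals its path before time $t$. This revealed past is added to $x_e$ in (\ref{BP}).

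If a window lies before $t$, then $y_e$ determines the mark, since a port is marked exactly when its flip ends a long run. We may take $y_e=a_e$ at these ports, so only finitely many messages are unknown. Let $Z^{t,u}$ be the observation at the maximal fixed point. It increases with $t$ and with $u$, and $S(t+1,u+1)$ is a translate of $S(t,u)$.

\begin{lemma}\label{front}
For all $t<u$,
\[
H(\sigma(t)\,|\,Z^{t,u})\ge p\,[\ln m+w/2-O(1/\lambda)].
\]
\end{lemma}

\begin{proof}
Primes refer to $S(t+1,u+1)$. The conditional informations below are differences of informations of ordered channels, so they do not depend on how the degradations are realized.

\emph{Variable term.} Let $\omega_M$ consist of the path up to time $M+D$ and the marks produced by flips up to time $M$. Its conditional entropy given $Z$ is finite. By translation, $H(\omega_M|Z')=H(\omega_{M-1}|Z)$. For large $M$, the observation $Z$ depends only on $\omega_{M-1}$. Hence
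\[
I(\omega_M;Z'|Z)=H(\omega_M|\omega_{M-1})\ge p\ln(1/p)+p-p^2+fp\ln d .
\]
The incoming messages are independent given the symbols, so subadditivity yields
\begin{equation}\label{vertex}
p\ln(1/p)+p-p^2+fp\ln d\le H(\sigma(t)|Z)+\sum_eI(a_e;y_e'|x_e,y_e).
\end{equation}

\emph{Clause term.} Fix one port, and let $x_n,y_n$ be its messages in $S(t+n,u+n)$. Let $n$ run from the last value at which its clause is absent to a value $n_1$ at which its whole window is revealed. By translation, the sum in (\ref{vertex}) equals $2b\sum_nI(a;y_{n+1}|x_n,y_n)$. Put $G_n=I(a;y_n|x_n)$, which is initially zero. Since the two sides of a link are independent given $a$, the chain rule gives
\[
I(a;y_{n+1}|x_n,y_n)=G_{n+1}-G_n+I(x_{n+1};y_n|x_n)+E_n,\qquad
E_n=I(x_{n+1};y_{n+1}|x_n,y_n).
\]
Consider the relative entropy of the joint law of $(x_n^1,\dots,x_n^k)$ with respect to the product of its marginals. From $n$ to $n+1$ it increases by at least $kI(x_{n+1};y_n|x_n)$, by superadditivity of relative entropy with respect to a product law. Revealing the symbols after step $n_1$ increases it by at least $kG_{n_1}$, to the final value $\KL(Q\|P^{\otimes k})$. Therefore
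\begin{equation}\label{clause}
\sum_nI(a;y_{n+1}|x_n,y_n)\le\frac1k\KL(Q\|P^{\otimes k})+\sum_nE_n .
\end{equation}
We shall show that
\begin{equation}\label{err}
\sum_nE_n\le\Lambda2^{-6k/5}.
\end{equation}
Given this, Eqs.~(\ref{vertex}), (\ref{clause}) and Lemma~\ref{Q} imply
\begin{align*}
p^{-1}H(\sigma(t)|Z)&\ge\ln(1/p)+1+f\ln(d/\psi_*)-\lambda+w-O(1/\lambda)\\
&=\ln m+[\ln(k\lambda)+1+w-\lambda]-O(1/\lambda).
\end{align*}
The bracket plays the role of a complexity per flip. By (\ref{lambda}) it is at least $w/2$.

\emph{The front moves in small steps.} Let $z^-$ be the reduced symbol of the corresponding port one position earlier. It is determined by $z$, by the flip at the boundary of the window and whether it is claimed, and by the claims of the two ports. Thus $H(z^-|z)\le\eps$. With $Z_n=(x_n,y_n)$, translation gives
\[
I(z;x_{n+1})\le I(z;Z_{n+1})=I(z^-;Z_n)\le I(z;x_n)+I(a;y_n)+\eps .
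\]
Also $I(a;y_n)\le\KL(Q\|P^{\otimes k})\le\eps$. Let $X_n$ be the $\ell^1$ distance between the posteriors of $z$ given $x_{n+1}$ and given $x_n$. By Pinsker's inequality,
\begin{equation}\label{small}
\E X_n^2\le\eps .
\end{equation}

\emph{Proof of (\ref{err}).} We work under the product law of the $k$ ports. The outgoing messages depend on the symbols only through the reduced symbols, whose true density $\bar\psi$ obeys (\ref{g}). Put $\psi_{ij}=\E[\bar\psi\,|x_{n+i},y_{n+j}]$ and $\Phi(r)=r\ln r$. Then
\[
E_n=\E[\Phi(\psi_{11})-\Phi(\psi_{10})-\Phi(\psi_{01})+\Phi(\psi_{00})].
\]
Split $\Phi=\Phi_1+\Phi_2$, where $\Phi_1(r)=\Phi(r+\eta)$ and $\eta=2^{-k/5}$.

The function $\Phi_2$ is convex, and exceeds its tangent at 1 by at most $2\eta\ln(1/\eta)|r-1|$. By Jensen's inequality its contribution to $E_n$ is at most $\E[\Phi_2(\psi_{11})-\Phi_2(\psi_{00})]$. These terms telescope to at most $2\eta\ln(1/\eta)\E g\le\eta\eps$.

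For $\Phi_1$, put $\chi_{ij}=\psi_{ij}+\eta$ and $\chi=\chi_{10}\chi_{01}/\chi_{00}\ge\eta^2/\Lambda$. Since $\E\chi=\E\chi_{11}$, the contribution is
\[
\E[\chi_{11}\ln(\chi_{11}/\chi)]\le\E[(\chi_{11}-\chi)^2/\chi].
\]
Let $P_n$ be the posterior of $\mathbf z=(z_2,\dots,z_k)$ given $y_n$, and let $Y_n=\sum_{\mathbf z}g(\mathbf z)|P_{n+1}(\mathbf z)-P_n(\mathbf z)|$. By (\ref{g}),
\[
|\psi_{10}-\psi_{00}|\le\Lambda X_n,\qquad|\psi_{01}-\psi_{00}|\le Y_n,\qquad
|\psi_{11}-\psi_{10}-\psi_{01}+\psi_{00}|\le X_nY_n .
\]
Hence $|\chi_{11}-\chi|\le\Lambda X_nY_n/\eta$. The variables $X_n,Y_n$ are independent, so (\ref{small}) bounds the contribution by $\eta^{-4}\eps\,\E Y_n^2$.

Apply Cauchy--Schwarz and the inequality $(r'-r)^2/(r'+r)\le2[r'\ln(r'/r)-r'+r]$ to the martingales $P_n(\mathbf z)$. This gives
\[
\sum_n\E Y_n^2\le\Lambda\,\E\big[g(\mathbf z)\ln(1/\Pr(\mathbf z))\big]\le\eps .
\]
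For the last step, $\ln(1/\Pr(\mathbf z))$ is $O(k)$ times one plus the number of flips in $\mathbf z$. That number is binomial with mean at most $\lambda^2$, so values above $k^2$ contribute negligibly. Altogether $\sum_nE_n\le\eta\eps+\eta^{-4}\eps^2$, which is (\ref{err}).
\end{proof}

\subsection{Absence of a glassy solution}

\begin{proof}[Proof of Proposition~\ref{nonrec}]
Suppose that the maximal fixed point on $\TT$ is nontrivial. We shall predict the flips of a variable $v$ better than Lemma~\ref{front} permits.

Put $R=\lceil k^{-1/4}/p\rceil$. By Lemma~\ref{dich}, a translate of the fixed point gives an estimate $W$ of $\sigma(R)$ with error probability at most $k^{-1/2}$. Take $u>R+D$ so large that $S(t,u)$ contains all clauses of this translate. By monotonicity and (\ref{BP}), $Z^{t,u}$ dominates the joint observation of $W$ and of the paths of $v$ and its neighbors before $t$. It is enough to predict from these data.

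An \emph{alarm} is a pair $(e,t')$, with $1\le t'\le R$, such that a long run starts at $t'$ in the clause $e\ni v$, and $v$ supports at most $\sqrt\lambda$ clauses at time $t'$. Retain the first $\lceil\lambda^2\rceil$ alarms. We predict a flip at $t\in[1,R]$ with a probability $\pi_t$, defined as follows. Start from $p/\lambda$. If $W\ne\sigma(0)$ and $v$ has not flipped in $[1,t-1]$, add
\[
h(j)=\frac1{m/\lambda+m-j+1}
\]
for each retained alarm with $j=t-t'-L\in[1,m]$. This uses only the permitted data, and $\pi_t\le\eps$. Since entropy is at most cross-entropy,
\begin{equation}\label{cross}
\sum_{t=1}^RH(\sigma(t)|Z^{t,u})\le\E\sum_{\text{flips }t\in[1,R]}\ln(1/\pi_t)+(1+\eps)\,\E\sum_{t=1}^R\pi_t .
\end{equation}
Any flip costs at most $\ln(\lambda/p)=\ln m+O(\lambda)$ in the first sum. Any alarm costs $O(\ln\lambda)$ in the second.

Call the path \emph{simple} if it has exactly one flip in $(-D,R+D]$, at a time $t_1\in(L+m,R]$. The expected number of flips in $[1,R]$ on other paths is $pR\cdot O(k^{-1/4})$, and so is the probability that $W$ is wrong. Now condition on a simple path and its marks. The clauses at $v$ are then independent.

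\emph{False alarms.} An alarm with $t'<t_1$ is false if $v$ is not the child; then $v$ is a bystander. By Lemma~\ref{Q}(c), such runs start at rate $O(kp)$ per time step. Put $\tau=kp(t_1-t')$.

There are at least $d-2$ other unmarked ports at which $v$ could be a supporter at time $t'$. Fix one, and condition, under the product law, on the required values of the other $k-1$ literals at $t'$. A run before $t_1$ would need all of them to flip. A run after $t_1$ is impossible if the window ends before $t_1$. It is also impossible if one of them flips exactly once after $t'$ in the window, and does so by time $t_1$. By Lemma~\ref{Q}(a), $v$ supports this clause with probability at least $2^{1-k}(1-e^{-\tau/2}-\eps)$.

A sum of independent indicators with mean $\nu$ is at most $\sqrt\lambda$ with probability at most $\lambda^{\sqrt\lambda}e^{-\nu(1-1/\lambda)}$. Here this is at most $e^{-\lambda^{2/3}/4}$ for $\tau\ge\lambda^{-1/3}$, and at most $k^{-0.9}$ for $\tau\ge\lambda$. The expected number of false alarms is therefore
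\[
O\big(\lambda^{-1/3}+\lambda e^{-\lambda^{2/3}/4}+k^{3/4}k^{-0.9}\big)=O(\lambda^{-1/3}).
\]

\emph{The true alarm.} Suppose that the flip produces a mark, and let $t'$ be the start of the corresponding run. We bound the number of other clauses that $v$ supports at $t'$. In a marked clause, $v$ must be the parent. In an unmarked one, another literal must flip in $(t',t_1+L]$, unless the window ends in that interval. By Lemma~\ref{Q} the expected number is $O(1+\lambda kp(L+m))=O(1)$. So the alarm is raised except with probability $O(e^{-\sqrt\lambda})$. By Markov's inequality it is retained except with probability $O(\lambda^{-2})$.

Together with (\ref{f}), this shows that all but a fraction $O(\lambda^{-2})$ of the flips, in expectation, have $\pi_t\ge h(j_*)$, where $j_*=t_1-t'-L$. The index $j_*$ of a marked flip is uniform on $[1,m]$, and
\[
\E\ln(1/h(j_*))=\ln m-1+O(\lambda^{-1}\ln\lambda),\qquad\E\sum_{j\le j_*}h(j)\le1 .
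\]
Thus the two terms in (\ref{cross}) are at most $pR[\ln m-1+O(\lambda^{-1/4})]$ and $pR[1+O(\lambda^{-1/4})]$. Since $w\gg\lambda^{-1/4}$, this contradicts Lemma~\ref{front}.
\end{proof}

\section{From the cavity solution to a local rule}\label{local}

A \emph{local rule} computes an output at each link or node of $\TT$ from independent uniform labels within a bounded distance. It must commute with the automorphisms that preserve positions and the division of each variable's ports into two literals.

\begin{proposition}\label{fiid}
The field $\mu$ is a weak limit of outputs of local rules.
\end{proposition}

The principle that annealing succeeds in the absence of reconstruction is not new; see \cite{BS2} for the heuristic and \cite{SA} for spin systems on random regular graphs. We prove the form needed here. Step 2 is a version of Holley's free-energy argument \cite{Hol}. In this section $k$ is fixed and constants may depend on it.

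Let $G_n$ be the configuration model on $n$ variables in which variable ports and clause ports of equal position are matched uniformly. Its local limit is $\TT$. We write $\asum$ for the limiting expected sum per variable, which is also a finite weighted sum of expectations on $\TT$.

Fix $t_1<1$. For $t\in[0,t_1]$ replace each node law $Q_x$ by $Q_x^t=tQ_x+(1-t)P^{\otimes\deg x}$. Let $\psi_x^t>0$ be its density with respect to the product law, and let $\mu_t$ be the resulting field. Constants below are uniform in $t\le t_1$.

\subsection{A convexity estimate}

For a vector $\xi$ with zero sum put $\|\xi\|^2=\sum_a\xi(a)^2/P(a)$. Let $J(\beta,\beta')=\KL(\beta\|\beta')+\KL(\beta'\|\beta)$. For a family $(\xi_l)$, put $J_l=J(P+\xi_l,P)$. Let $J_x$ be the minimum of $J(\beta,Q_x^t)$ over laws $\beta$ with marginals $P+\xi_l$. We only consider families with $P+\xi_l\ge c_1P$, for a fixed $c_1>0$.

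\begin{lemma}\label{convex}
There are $c,C,\delta>0$, with $C$ independent of $c_1$, such that every such output $\xi$ of a local rule with $M=\asum_l\|\xi_l\|^2\le\delta$ satisfies
\[
\mathcal J(\xi):=\asum_xJ_x-\asum_lJ_l\ge cM-C\asum_l\|\E\xi_l\|^2 .
\]
\end{lemma}

\begin{proof}
First let $\xi$ be deterministic and finitely supported on $\TT$. Glue the minimizing node laws into a Markov field $\beta$ on a finite subtree containing the support. Then $\sum_xJ_x-\sum_lJ_l=J(\beta,\mu_t)$.

Let $f_l$ be centered functions of the symbols, and reveal $\mu_t$ node by node from a root. The martingale increment of $\sum_lf_l(a_l)$ at a node is at most $C\sum_l\sum_{l'}\varrho(l,l')\|f_{l'}\|_\infty$, where $l$ meets the node and $l'$ equals $l$ or descends from it. Each link has at most one ancestor at each distance. Hence Lemma~\ref{KS} and the Cauchy--Schwarz and Minkowski inequalities bound the sum of the squared increments by $C\sum_l\|f_l\|_\infty^2$. The Azuma--Hoeffding bound and the variational formula for $\KL(\beta\|\mu_t)$ give
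\begin{equation}\label{forest}
\sum_xJ_x-\sum_lJ_l\ge2c\sum_l\|\xi_l\|^2 .
\end{equation}

The quadratic part $\mathcal J_2$ of this functional at zero obeys the same inequality. Apply it on $G_n$ to each nonconstant term of the Hoeffding decomposition of $\xi$ in the labels. Such a term is supported in a ball of bounded radius, and short cycles cause an error $o(n)$. By orthogonality, every bounded local rule satisfies
\begin{equation}\label{quad}
\mathcal J_2(\xi)\ge2c\asum_l\|\xi_l\|^2-C\asum_l\|\E\xi_l\|^2 .
\end{equation}

Now let $U=\{l:\|\xi_l\|>\eta\}$, and define
\[
\phi_l=\frac\pi2\min\Big\{1,\frac{(\mathrm{dist}(l,U)-1)_+}r\Big\},\qquad\xi'=\xi\cos\phi,\qquad\xi''=\xi\sin\phi .
\]
At nodes meeting $U$ we have $\xi'=\xi$ and $\xi''=0$. Taylor expansion elsewhere gives
\[
\mathcal J(\xi)\ge\mathcal J(\xi')+\mathcal J_2(\xi'')-O(\eta+1/r)M .
\]
The support of $\xi'$ has density at most $C_rM/\eta^2$. For any $\gamma>0$, with high probability every set $W$ of links of $G_n$ with sufficiently small density becomes a forest after deleting $\gamma|W|+o(n)$ links. This is the usual first-moment bound on small subgraphs. Setting $\xi'=0$ on the deleted links and applying (\ref{forest}) to each component gives
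\[
\mathcal J(\xi')\ge2c\asum_l\|\xi'_l\|^2-O(\gamma C_r/\eta^2)M .
\]
Apply (\ref{quad}) to $\xi''$. By Cauchy--Schwarz, $\asum\|\E\xi_l''\|^2\le2\asum\|\E\xi_l\|^2+O(C_rM^2/\eta^2)$. The lemma follows by choosing first $\eta$ and $r$, then $\gamma$, and then $\delta$.
\end{proof}

\subsection{Free energy of local rules}

\begin{proof}[Proof of Proposition~\ref{fiid}]
For a rule $\mathcal A$, let $\pi_l$ be its output law at $l$. Let $s(\mathcal A)=\limsup n^{-1}H(\text{output}\,|\,G_n)$, with arbitrary outputs near short cycles. For a large constant $K$ define
\[
F_t(\mathcal A)=s(\mathcal A)+\asum_l\ln P(a_l)+\asum_x\ln\psi_x^t-K\asum_l\|\pi_l-P\|^2,\qquad
\Psi(t)=\sup_{\mathcal A}F_t(\mathcal A).
\]

\emph{Step 1: $\Psi\le0$, and a rule with $F_t$ near zero has output law near $\mu_t$.} Give configurations on $G_n$ the weight $\prod_lP(a_l)\prod_x\psi_x^t$. Fix the empirical laws $\pi_l$ and $\beta_x$ for each type of link and node. By Stirling's formula, these configurations have expected total weight
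\[
\exp\Big\{n\Big[\asum_l\KL(\pi_l\|P)-\asum_x\KL(\beta_x\|Q_x^t)\Big]+O(\ln n)\Big\}.
\]
For $K\ge1$ the penalty dominates the first sum. Given the symbols at all nodes, the matchings are uniform among those that respect symbols. By bounded differences, neighborhood statistics concentrate exponentially around those of the Markov field built from the $\beta_x$. Thus configurations whose statistics are a fixed distance from $\mu_t$ have exponentially small expected penalized weight. The output statistics of a local rule also concentrate. The Gibbs variational inequality now proves both assertions.

\emph{Step 2: a limit $\nu$ of a maximizing sequence is a Gibbs measure.} Its weights are those above, with the additional fields $h_l=-2K(\pi_l-P)/P$. To see this, select centers independently with probability $\zeta$, and discard any two within distance $2r+2$. Resample the radius-$r$ balls around the remaining centers from their Gibbs kernels. This gives another local rule.

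By the chain rule and convexity, $F_t$ increases by at least $c_r\zeta\Delta_r-O_r(\zeta^2)$. Here $\Delta_r$ is the mean relative entropy of the old law of a ball, given its boundary, with respect to the kernel. The error is the second-order change of the penalty. Maximality forces $\Delta_r=0$ for $\nu$, for every $r$.

\emph{Step 3: if $\Psi(t)$ is near zero, then $\nu$ has node marginals $Q_x^t$.} Let $P+\xi_l$ and $\beta_x$ be the marginals of $\nu$ conditional on its tail. By Step 1, $\nu$ is near $\mu_t$ and $h$ is small. Positivity of the weights gives $P+\xi_l\ge c_1P$.

The field $\mu_t$ is obtained from $\mu$ by cutting nodes independently. Thus Proposition~\ref{nonrec} holds for it, uniformly in $t$. Conditioning on a large fixed sphere and using Jensen's inequality, we find that $M=\asum\|\xi_l\|^2$ is below the constant $\delta$ of Lemma~\ref{convex}. That lemma applies to $\xi$: conditional laws on finite balls are local functions of the output, and they converge to the tail marginals.

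The recursion on the tree gives $\beta_x\propto Q_x^t\prod_le^{\varphi_{l,x}(a_l)}$. For a link with endpoints $x,x'$ it gives
\[
\varphi_{l,x}+\varphi_{l,x'}-\ln(1+\xi_l/P)=h_l+\text{constant}.
\]
Multiply by $\xi_l(a)$, sum over $a$ and average. The result is
\[
\mathcal J(\xi)\le\asum_xJ(\beta_x,Q_x^t)-\asum_lJ_l=-2K\asum_l\|\E\xi_l\|^2 .
\]
For $2K\ge C$, Lemma~\ref{convex} forces $\xi=0$. The displayed equality then gives $\beta_x=Q_x^t$.

\emph{Step 4.} The derivative $\partial_t\ln\psi_x^t$ has mean zero under $Q_x^t$. Using a maximizing sequence for $t$ at a nearby $t'$, we get $\Psi(t')\ge\Psi(t)-O((t'-t)^2)$ whenever $\Psi(t)$ is near zero. Independent symbols give $\Psi(0)=0$. Iterating along finer and finer partitions shows that $\Psi=0$ on $[0,t_1]$. By Step 1, $\mu_{t_1}$ is a weak limit of outputs of local rules. Let $t_1\to1$.
\end{proof}

\section{Single sample analysis and the algorithm}\label{algo}

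\subsection{Removing violations on the tree}

Given an assignment and an integer $T$, call a clause $e$ \emph{flexible} if it is satisfied and at least two of its variables $v$ admit a set $S$ such that:
\begin{itemize}
\item $S\cap e=\{v\}$, and every member of $S$ is joined to $v$ by a path of at most $T$ clauses other than $e$;
\item after flipping $S$, all clauses other than $e$ that meet $S$ are satisfied.
\end{itemize}

\begin{proposition}\label{flex}
If $c_0$ is large enough, there are $T=O(\ln\ln\ln k)$ and a local rule producing an assignment on $\TT$ in which each clause is flexible with probability at least $1-(2^{O(T)}w^{1/8})^k$.
\end{proposition}

\begin{proof}
Start from $\mu$ and its assignment at time zero. A clause is marked and violated at that time with probability at most $k(L+m)p/d$. A violated unmarked clause needs a flip within $L$ steps on each side of zero, unless its window has an endpoint there. Summing over ports gives
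\begin{equation}\label{viol}
\E\,\#\{\text{violated clauses containing a given variable}\}=O(w/\lambda).
\end{equation}
We repair these clauses with rearrangements of the kind used in whitening \cite{Sem,BDSZ}.

\emph{The repair process.} For $c\in\CC$, the literals of a clause with value $-c$ form a \emph{witness set}. Flipping a set $F$ leaves the clause violated exactly when its intersection with $F$ is a witness set.

Put $t_0=\lceil1/(\lambda kp)\rceil>L+m$. A variable is \emph{idle} if its path is constant on $(-D,D]$. It is \emph{ripe} if it has exactly one flip there, at a time in $(t_0,2t_0]$. These events have probabilities $1-O(pD)$ and $(1+o(1))/(k\lambda)$.

We grow a set $F$ of variables to be flipped. A variable $v\notin F$ is \emph{blocked} by an unmarked clause if it is the only member outside $F$ of a witness set of size between 2 and $k/2$.

Fix integers $r$ and $T$, chosen below. There are no repair trees of level 0. For $1\le j\le T+1$, a \emph{repair tree of level $j$} at $(v,e)$ has root $v$ and satisfies these conditions:
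\begin{itemize}
\item $v$ is idle or ripe, is the parent of no clause, and is not blocked;
\item $v$ supports at most $r$ clauses other than $e$, or at most $k$ if $j=T+1$;
\item each such clause $e'$ is unmarked, and the tree continues with a repair tree of level $j-1$ at $(v',e')$ for one $v'\in e'\setminus\{v\}$.
\end{itemize}
Give the violated clauses independent uniform clocks in $[0,1]$. When its clock rings, a clause $e$ disjoint from $F$ adds to $F$ a repair tree at some $(v,e)$ of the smallest available level, if there is one. Ties are broken by labels. Each action depends on a bounded neighborhood, so the process is almost surely determined locally. A repair tree meets a clause capable of blocking in at most one variable. Thus no witness set of size between 2 and $k/2$ in an unmarked clause is ever contained in $F$.

\emph{Cavity processes.} Fix $\tau\in[0,1]$. Call $(v,e)$ \emph{active} if $v$ is flipped by clock time $\tau$ when the process is run on the branch of $v$ with $e$ removed. Let $\phi(\tau)$ be the maximum over ports of the probability of being unmarked and active. An unmarked clause \emph{threatens} $v$ if $v$ lies in one of its witness sets of size between 2 and $k/2$ whose other members are all active.

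An unmarked clause with no witness set of size 0 or 1 affects a branch only by blocking its root, and a blocked variable is never flipped. So its flipped variables are active, and blocking implies a threat. Conversely, an active variable that it does not threaten is flipped.

Assume for now that
\begin{equation}\label{boot}
k\lambda\phi(\tau)\le\sqrt w .
\end{equation}
Given the symbols of $v$, a specified clause threatens it with probability at most $2^{2-k}[(1+2\phi)^{k-1}-1]$. The sum over its ports is $O(\sqrt w)$. The converse above also gives
\begin{equation}\label{phi}
\phi(\tau)\le2\Pr(v\in F\text{ at clock time }\tau).
\end{equation}

\emph{Existence of small trees.} Call $(v,e)$ $j$-\emph{safe} if its branch contains a repair tree of level $j$ with ``threatened'' in place of ``blocked'', ignoring $e$. If $e$ is violated, this tree is available at all clock times up to $\tau$. (The parent of a violated clause is neither idle nor ripe.) Let $u_j$ be the minimum, over ports and literal values, of the conditional probability of being unmarked and $j$-safe. Put
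\[
x_j=k\lambda u_j,\qquad y=\lambda[1-(1-u_{j-1})^{k-1}].
\]

Given the symbols of $v$, the branches at its ports are independent. If $v$ is idle, it can be a supporter at $d$ or $d-1$ ports other than $e$. At each it is one with probability at most $(1+\eps)2^{1-k}$. It supports a clause having a $(j-1)$-safe member with probability at least $2^{1-k}(y/\lambda-\eps)$. Hence an idle variable is $j$-safe with probability at least $(1-o(1))e^{-\lambda}\sum_{i\le r}y^i/i!$.

If $v$ is ripe, it can support an unmarked clause only when another literal flips, or the window ends, within time $2t_0+L$. It can support the clause of which it is the child only if all bystanders flip. By Lemma~\ref{Q}, the probabilities that $v$ supports a clause, is its parent, or is threatened by it are each $o(1)$, and sum to $O(1)$. With probability bounded below, none of these events occurs. Thus, for an absolute constant $s_0>0$ and any fixed $r$,
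\begin{equation}\label{rec}
x_j\ge s_0+(1-o(1))\,e^{-1}\sum_{i\le r}\frac{y^i}{i!},\qquad y\ge(1-o(1))\lambda(1-e^{-x_{j-1}/\lambda}).
\end{equation}
The term $s_0$ removes the tangency $e^{x-1}=x$ at $x=1$, which is what causes freezing under the uniform measure.

Choose an absolute constant $r\ge4$ so large that (\ref{rec}) gives $x_j\ge x_{j-1}+s_0/2$ whenever $x_{j-1}\le1000$. Between $1000$ and $\lambda$ it gives $x_j\ge x_{j-1}^{3/2}$, and above $\lambda$ it gives $x_j\ge\lambda^3$. We can therefore fix $T=O(\ln\ln\lambda)$ with $u_T\ge\lambda^2/k$. Trees of level at most $T$ have size at most $M=r^T$, and those of level $T+1$ have size at most $1+kM$.

By Lemma~\ref{Q}(a,b), a clause is violated and has no $T$-safe member with probability at most $k^{O(1)}2^{-k}e^{-\lambda^2/2}$. Counting flips by the clause that requests them, Eqs.~(\ref{viol}) and (\ref{phi}) give $k\lambda\phi(\tau)=O(wM)$. Since $M=(\ln\ln k)^{O(1)}$, this is below $\sqrt w/2$ for large $c_0$. The function $\phi$ is continuous and starts at zero. Hence (\ref{boot}) holds up to $\tau=1$.

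\emph{Most clauses are flexible.} Take $\tau=1$. Call $(v,e)$ \emph{spare} if $v$ is idle, $(v,e)$ is $(T+1)$-safe, $v$ supports more than $r$ clauses other than $e$, and $v$ lies in no violated clause other than $e$. The estimates above show that this fails with probability $O(\sqrt w)$. A spare variable can belong to $F$ only as the root of the tree chosen by $e$.

Call $e$ \emph{good} if at least $3k/4$ of its members are spare. The joint law of the $k$ branches has density $\psi\le k2^k$ with respect to their product law. So $e$ fails to be good with probability at most $(O(w^{1/8}))^k$.

Let $F'=F$, or let $F'=F\cup S$ with $S$ the safe tree of a spare pair $(v,e)$. We claim that flipping $F'$ satisfies every good clause $e'$, except possibly $e$ in the second case. Since $|F'\cap e'|\le k/4+3$, only witness sets of size at most $k/2$ matter.
\begin{itemize}
\item If the witness set is empty, $e'$ had a repair tree available, so it meets $F$.
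\item If $e'$ is marked, a nonempty witness set contains all its idle members, or its parent, or a child that flipped by time zero. In the first case it is too large. In the others it has a member outside $F'$.
\item If $e'$ is unmarked and its supporter is in $F'$, a repair tree flips a second member.
\item A larger witness set of an unmarked clause is not contained in $F$. Nor can $S$ complete it, since the members of $S$ are not threatened.
\end{itemize}
Consequently $e$ is flexible after flipping $F$, using the sets $S\setminus F$, whenever all clauses within $T+1$ clause steps of it are good. There are $2^{O(kT)}$ such clauses.

Finally, approximate the repair process by a function of bounded range, and $\mu$ by the output of a local rule, using Proposition~\ref{fiid}. Both errors can be made arbitrarily small at fixed $k$.
\end{proof}

\subsection{Random instances}

\begin{proof}[Proof of Theorem~\ref{main}]
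Take $C=c_0+1$, so that $\hat\alpha\le\lambda-w/4$. For bicoloring, first negate all literals of each clause with probability $1/2$. This does not change the solutions. In all three problems, the number of occurrences of a literal is now asymptotically Poisson with mean $k\alpha/2$.

\emph{Local stage.} Give each clause a uniform position in $(-D,0]$. The mean number of occurrences of a literal at one position is $b\hat\alpha/\lambda\le b(1-1/k)$. Temporarily drop all clauses involved when this number exceeds $b$. With high probability at most $e^{-k^3}N$ clauses are dropped.

Attach the remaining clauses to ports, and fill unused ports with virtual trees of sufficient constant depth. Apply the rule of Proposition~\ref{flex}. With arbitrarily small extra error, it uses finitely many random bits per label and is a finite table depending on $k$. The $o(N)$ variables near short cycles receive arbitrary values.

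Call a clause \emph{bad} if it was dropped or is not flexible in the retained instance. Flexibility in the padded instance implies flexibility in the retained one, and the outputs have bounded dependence. Thus, with high probability, the number of bad clauses is
\[
m_0\le(2^{O(T)}w^{1/8})^kN .
\]

\emph{Sparsity.} Put $\gamma=1/(4T+7)$ and $\delta=2^{-4k/\gamma}$. With high probability, any $j\ge1$ clauses that span $n\le\delta N$ variables satisfy
\begin{equation}\label{sparse}
n>(k-1-\gamma)j .
\end{equation}
Indeed, for $j=\lceil n/(k-1-\gamma)\rceil$ the union bound is
\[
\binom Nn\binom{\lfloor\alpha N\rfloor}j(n/N)^{kj}\le\big[e^{k+1}\alpha k(n/N)^\gamma\big]^j,
\]
and its sum over $n\le\delta N$ tends to zero. Since $2^T=(\ln\ln k)^{O(1)}$, we can fix $c_0$ so large that $km_0/\gamma\le\delta N$.

\emph{Closure.} Let $B$ initially be the set of variables in bad clauses. Suppose that there is a connected set of $j\le2T+3$ clauses, none contained in $B$, that meets $B$ and has fewer than $(k-1)j$ variables outside $B$. Add its variables to $B$, and repeat.

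After $2m_0$ steps we would have $j'\le m_0/\gamma$ clauses on at most $(k-1)j'-m_0$ variables, contradicting (\ref{sparse}). So the procedure stops with $|B|\le\delta N$. At that point, every connected set of at most $2T+3$ clauses that meets $B$, none of them contained in $B$, is a hypertree with exactly one variable in $B$.

\emph{Completion.} Let $e$ meet $B$ without being contained in it. If its $k-1$ literals outside $B$ all have the same value in $\CC$, use flexibility to flip a set $S_e$ rooted at one of them. Then $e$ is satisfied whatever the values on $B$. By the closure property, the sets $S_e$ avoid $B$, no clause meets two of them, and $e$ is the only clause meeting both $S_e$ and $B$. All these flips can therefore be made together. Afterwards every clause not contained in $B$ is satisfied regardless of the values on $B$.

By (\ref{sparse}), every nonempty set of clauses inside $B$ has a variable that occurs in just one of them. Remove such clauses one at a time. In reverse order, set the corresponding variable so as to satisfy its clause. This gives a solution.

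\emph{Running time.} The local stage and the tests of flexibility take constant time per variable. With high probability there are $O_k(N)$ connected sets of at most $2T+3$ clauses, and each is examined only when one of its variables enters $B$. The completion also takes linear time.
\end{proof}

\subsection{Comparison with the survey propagation density}

We check that Theorem~\ref{main} passes $\alpha_d$ for bicoloring. For general $k$, the survey propagation equation of \cite{CNRZ} for the probability $\zeta$ of a nonzero bias reads
\[
\zeta\overset{d}{=}2^{2-k}\prod_{i=1}^{k-1}\Big(1-\frac1{2\rho_i-1}\Big),\qquad
\rho_i=\prod_{j\le\mathrm{Poisson}(k\alpha)}\frac{1-\zeta_{ij}/2}{1-\zeta_{ij}}\ge e^{\sum_j\zeta_{ij}/2}.
\]
The map is monotone, so iteration from $\zeta=2^{2-k}$ decreases to a fixed point. The exponent on the right has mean $y=k\alpha\E\zeta/2$ and variance at most $2^{1-k}y$.

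Let $\hat\alpha=\ln k+\ln\ln k+\gamma$ with fixed $\gamma>1-\ln2$. Initially $y=\hat\alpha$. If $y\ge\ln(k\hat\alpha/2)$, Chebyshev's inequality shows that the next value is at least $\hat\alpha-1-o(1)\ge\ln(k\hat\alpha/2)$. The fixed point is therefore nontrivial, and $\hat\alpha_d\le\ln k+\ln\ln k+1-\ln2+o(1)$.

\section{Conclusions}

For sufficiently large fixed $k$, the results can be summarized as follows:
\begin{itemize}
\item random NAE-$k$-SAT is solvable in linear time up to the freezing threshold, and on an interval above it;
\item random $k$-SAT is solvable in linear time up to the same reduced density, which exceeds its predicted freezing threshold;
\item for bicoloring, the large-$k$ analogue of the conjecture of \cite{CNRZ} holds, and linear-time algorithms continue into the HARD-SAT region.
\end{itemize}

The proof does not address the value $\alpha_d\simeq1.915$ at $k=3$. It gives no practical bound on $k_0$ or on the radius of the local rule, and the solution found is not uniformly distributed.

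The margin above freezing is limited by the repair step. Tolerating violations for $w/(\lambda kp)$ time steps adds $w$ to the complexity per flip, but our procedure removes the remaining violations only when $w$ is small. It remains open whether $k$-SAT or NAE-$k$-SAT can be solved efficiently at $\hat\alpha=\ln k+\ln\ln k+\gamma$ for a fixed $\gamma>1$.

\end{document}
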